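\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb,amsfonts,amsmath}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Od}{\Omega^{\vee}}

\begin{document}

\title[The Wasserstein mean and its dual]{On optimal comparisons between the Wasserstein mean and its dual}
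\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study how far the dual $\Od(\bA)=\Omega(\bA^{-1})^{-1}$ of the Wasserstein mean can exceed the mean $\Omega(\bA)$ itself. Kim, Mer and P\'alfia asked whether $\Od\preceq\Omega$ in the near order, and proved $\Od\preceq C\,\Omega$ with a constant depending on the condition number $h$ of the data. We show that for any fixed weights on three or more variables, in dimension at least three, the best constant satisfies $C-1\asymp(h-1)^6/h^5$. So the answer is negative for every $h>1$, and their bound has the optimal growth as $h\to\infty$. For $n\times n$ matrices we prove $\lambda_k(\Od)\le kl\min\{k,l\}^2\lambda_k(\Omega)$, where $l=n+1-k$, and this constant is best possible over all numbers of variables and all weights. In contrast, no elementary symmetric function of the eigenvalues is larger for $\Od$ than for $\Omega$. Finally, over all dimensions and all weighted tuples, the supremum of $\|\Od\|/\|\Omega\|$ is of order $\sqrt h/(\log h)^2$ for $h\ge2$.
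\end{abstract}

\maketitle

\section{Introduction}

Inversion is a basic symmetry in the theory of operator means initiated by Kubo and Ando \cite{KA}. It assigns to a mean $M$ of $\bA=(A_1,\dots,A_m)$ the dual mean $M(\bA^{-1})^{-1}$, where $\bA^{-1}=(A_1^{-1},\dots,A_m^{-1})$. The Karcher mean is its own dual \cite{LL}. The dual of the arithmetic mean is the harmonic mean, which lies below it in the Loewner order.

The Wasserstein mean $\Omega=\Omega(\omega;\bA)$ of positive definite matrices, with a positive probability vector $\omega=(w_1,\dots,w_m)$, is their least squares mean for the Bures-Wasserstein distance. By \cite{AC,BJL} it is the only positive definite solution $X$ of
\begin{equation}\label{E:Wass}
\sum_{i=1}^m w_i\,(X^{-1}\#A_i)=I,
\end{equation}
where $\#$ denotes the geometric mean. We write $\Od=\Omega(\omega;\bA^{-1})^{-1}$ for its dual. For commuting matrices $\Omega$ and $\Od$ are the power means of orders $1/2$ and $-1/2$, so $\Od\le\Omega$. In general the Loewner order is too strong, since $\Omega$ need not dominate even the harmonic mean \cite{BJL}, and weaker comparisons have been sought. Bhatia, Jain and Lim \cite{BJL2} proved that $\Omega$ weakly log-majorizes the log-Euclidean mean. The inequality $\det\Omega\ge\prod_i(\det A_i)^{w_i}$, see \cite{BJL2,HK19}, gives $\det\Od\le\det\Omega$.

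A relation well suited to \eqref{E:Wass} is the near order of Dumitru and Franco \cite{DF}, in which $A\preceq B$ means $A^{-1}\#B\ge I$. It follows from $A\le B$, and for matrices it implies $\lambda_k(A)\le\lambda_k(B)$ for all $k$, with eigenvalues listed in decreasing order. It has been used to compare the spectral geometric, Wasserstein and power means \cite{GH,HK24}.

Recently Kim, Mer and P\'alfia \cite[Proposition 6.15]{KMP} proved that
\begin{equation}\label{E:question}
\Od\preceq\Omega
\end{equation}
for two variables, and asked whether this holds for any number of variables. Suppose that $\alpha I\le A_i\le\beta I$ for all $i$, and call $h=\beta/\alpha$ the condition number. With the best choice of scale, their general result \cite[Theorem 6.17]{KMP} reads
\begin{equation}\label{E:KMP}
\kappa^{-4}\,\Omega\preceq\Od\preceq(2\kappa-1)^2\,\Omega,\qquad\kappa=\frac{h+1}{2\sqrt h}.
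\end{equation}
This is the closest earlier result known to us. Note that $(2\kappa-1)^2-1\asymp(h-1)^2/h$, where $\asymp$ denotes equality up to positive constant factors.

The main purpose of this paper is to find out how far the upper bound in \eqref{E:KMP} can be moved toward \eqref{E:question}. For any fixed weights with $m\ge3$, in any dimension at least three, we show that the best constant $C_\omega(h)$ in $\Od\preceq C\,\Omega$ satisfies
\[
C_\omega(h)-1\asymp\frac{(h-1)^6}{h^5}\qquad\text{for all }h>1.
\]
Thus \eqref{E:question} fails arbitrarily close to the identity, although only at the sixth order. For large $h$ the upper bound in \eqref{E:KMP} cannot be improved by more than a constant factor, and three $2\times2$ matrices already show this.

We then turn to the consequences that \eqref{E:question} would have had. For $n\times n$ matrices we prove
\[
\lambda_k(\Od)\le kl\min\{k,l\}^2\,\lambda_k(\Omega),\qquad l=n+1-k,
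\]
with a constant that is optimal for every $n$ and $k$ when $m$ and $\omega$ are unrestricted. It equals $n$ at both ends of the spectrum and is about $n^4/16$ in the middle. One consequence of \eqref{E:question} survives without loss: the determinant inequality extends to all elementary symmetric functions, and in particular $\tr\Od\le\tr\Omega$.

Finally, we show that the supremum of $\|\Od\|/\|\Omega\|$ over all dimensions and all weighted tuples with condition number $h\ge2$ is of order $\sqrt h/(\log h)^2$.

All our examples are matrices. The upper bounds in terms of $h$ are proved for arbitrary solutions of the defining equations on a Hilbert space, so we use no existence or uniqueness theorem in infinite dimensions.

\section{The dual of the Wasserstein mean}

Let $\PP$ be the cone of positive invertible operators on a Hilbert space $\cH$, written $\PP_n$ when $\cH=\mathbb C^n$. Let $\Delta_m$ be the set of positive probability vectors in $\mathbb R^m$, and let $[\alpha I,\beta I]$ denote a Loewner interval. For vectors $\xi,\eta$ we write $\xi\eta^*$ for the operator $\langle\,\cdot\,,\eta\rangle\xi$.

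We use the standard properties of the geometric mean
\[
B\#A=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2},
\]
for which see \cite{Bh,KA}. It is symmetric and monotone in each variable, and for $A,B\in\PP$ it is the unique positive solution $T$ of the Riccati equation $TB^{-1}T=A$. The formula is continuous in $B\ge0$ and $A\in\PP$. For a subspace $\cV\subseteq\mathbb C^n$ let $P_\cV$ be the orthogonal projection and $A_\cV$ the compression of $A$. Then
\begin{equation}\label{E:short}
P_\cV\#A=\big((A^{-1})_\cV\big)^{-1/2}\oplus0,
\end{equation}
as one sees from $(CC^*)^{1/2}=C(C^*C)^{-1/2}C^*$ with $C=A^{-1/2}|_\cV$.

\begin{definition}
Let $\omega\in\Delta_m$ and $\bA\in\PP^m$. We call $(X,Z)\in\PP^2$ a \emph{mean pair} of $(\omega;\bA)$ if the operators $T_i=X^{-1}\#A_i$ and $S_i=Z\#A_i^{-1}$ satisfy
\begin{equation}\label{E:pair}
\sum_{i=1}^m w_iT_i=\sum_{i=1}^m w_iS_i=I.
\end{equation}
\end{definition}

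For matrices the only mean pair is $(\Omega,\Od)$. We keep the notation $T_i,S_i$ throughout, and put $G=X\#Z^{-1}$. The Riccati equation gives
\begin{equation}\label{E:Riccati}
T_iXT_i=A_i=S_i^{-1}ZS_i^{-1},\qquad GX^{-1}G=Z^{-1}.
\end{equation}
Since $Z^{-1}\#(CX)=\sqrt C\,G$ for a scalar $C>0$, we have
\begin{equation}\label{E:criterion}
Z\preceq CX\quad\text{if and only if}\quad C\ge\|G^{-1}\|^2.
\end{equation}
If $\bA\in[\alpha I,\beta I]^m$, then $\sqrt\alpha X^{-1/2}\le I\le\sqrt\beta X^{-1/2}$ by \eqref{E:pair}, and similarly for $Z^{-1}$. So, as in \cite[Lemma 3.3]{KMP},
\begin{equation}\label{E:interval}
X,Z\in[\alpha I,\beta I].
\end{equation}

We begin with a short counterexample to \eqref{E:question}.

\begin{example}\label{Ex:basic}
For small $\tau>0$ take, with equal weights,
\[
A_\pm=\begin{pmatrix}1&\pm1\\ \pm1&(3-\tau)/2\end{pmatrix}^2,\qquad A_0=\begin{pmatrix}1&0\\0&\tau\end{pmatrix}^2.
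\]
Their square roots sum to $3I$, so $\Omega=I$. We claim that $\|\Od\|>3/2$ for all small $\tau$.

Conjugation by $\diag(1,-1)$ permutes the triple, so $\Od=\diag(z_1,z_2)$. From $S_0\le3I$ we get $z_2\le9\tau^2$. If $z_1\le3/2$, then \eqref{E:pair} and monotonicity give
\[
3\le\sqrt{3/2}+2\big(\diag(3/2,9\tau^2)\#A_+^{-1}\big)_{11}.
\]
As $\tau\to0$, the right-hand side tends to $\sqrt{3/2}\,(1+\sqrt2)<3$ by \eqref{E:short}, because $(A_+)_{11}=2$. This proves the claim.
\end{example}

The spectral geometric mean of two matrices is self-dual and lies below their Wasserstein mean in the near order \cite{GH}. Its extension to several variables is studied in \cite{KM}. No extension can keep both properties.

\begin{corollary}
There is no map $M:\PP_2^3\to\PP_2$ such that $M(\bA^{-1})=M(\bA)^{-1}$ and $\lambda_k(M(\bA))\le\lambda_k(\Omega(\frac13,\frac13,\frac13;\bA))$ for all $\bA$ and $k$.
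\end{corollary}

\begin{proof}
Applying the hypotheses to $\bA$ and $\bA^{-1}$ gives $\lambda_k(\Od)\le\lambda_k(M(\bA))\le\lambda_k(\Omega)$, contrary to Example \ref{Ex:basic}.
\end{proof}

\section{The best constant for the near order}

For $\omega\in\Delta_m$ and $h\ge1$, let $C_\omega(h)$ be the least $C$ such that $Z\preceq CX$ for all mean pairs on $\cH$ of all $\bA\in[\alpha I,h\alpha I]^m$. It does not depend on $\alpha$ and is nondecreasing in $h$.

\begin{theorem}\label{T:near}
There is an absolute constant $c$ such that, for every $\cH$, every $\omega\in\Delta_m$ and every $h\ge1$,
\[
C_\omega(h)\le1+c\,\frac{(h-1)^6}{h^5}.
\]
If $m\ge3$, there are positive constants $c_\omega,h_\omega$, depending only on $\omega$, such that
\[
C_\omega(h)\ge1+c_\omega\frac{(h-1)^6}{h^5}
\]
for all $h\ge1$ when $\dim\cH\ge3$, and for all $h\ge h_\omega$ when $\dim\cH=2$.
\end{theorem}

We first treat large $h$. In the following example both means are diagonal, but their large and small eigenvalues occupy opposite positions.

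\begin{proposition}\label{P:large}
Let $\omega\in\Delta_3$. For all small $\epsilon>0$ there are real $A_1,A_2,A_3\in\PP_2$, each with eigenvalues of orders $\epsilon^{-1}$ and $\epsilon$, such that $\Omega$ and $\Od$ are diagonal and
\[
\Omega_{11}\asymp\Od_{22}\asymp\epsilon^{-1},\qquad\Omega_{22}\asymp\Od_{11}\asymp\epsilon.
\]
The implied constants depend only on $\omega$.
\end{proposition}

\begin{proof}
Let $(\tau_1,\tau_2,\tau_3)=(1,-\frac12,-2)$. Let $u_i,v_i\in\mathbb R^2$ be the orthogonal unit vectors with slopes $\tau_i$ and $-1/\tau_i$ and with positive first coordinates $c_i$ and $d_i$. For positive parameters $a_i,b_i,x_j,y_j$ put
\begin{gather*}
A_i=\epsilon^{-1}a_i^2\,u_iu_i^*+\epsilon b_i^{-2}\,v_iv_i^*,\\
X=\diag(\epsilon^{-1}x_1^2,\epsilon x_2^2),\qquad Z^{-1}=\diag(\epsilon^{-1}y_1^2,\epsilon y_2^2).
\end{gather*}
The formula for the square root of a $2\times2$ matrix gives
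\[
T_i=\frac{A_i+r_iX^{-1}}{\sqrt{\tr(A_iX)+2r_i}},\qquad r_i=\sqrt{\det(A_iX)}=\frac{a_ix_1x_2}{b_i}.
\]
Multiplying the numerator and denominator by $\epsilon$, we see that $T_i$ extends smoothly across $\epsilon=0$, where it equals
\[
\frac{a_ic_i}{x_1}\begin{pmatrix}1&\tau_i\\ \tau_i&\tau_i^2\end{pmatrix}+\frac1{b_ic_ix_2}\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
The same holds for $S_i$, with $(a_i,b_i,c_i,\tau_i,x_j)$ replaced by $(b_i,a_i,d_i,-1/\tau_i,y_j)$. Put $p_i=w_ia_ic_i$ and $q_i=w_ib_id_i$. At $\epsilon=0$ the six scalar equations in \eqref{E:pair} are
\begin{gather*}
\frac1{x_1}\sum_ip_i\tau_i=0,\qquad\frac1{x_1}\sum_ip_i=1,\qquad\frac1{y_1}\sum_i\frac{q_i}{\tau_i}=0,\qquad\frac1{y_1}\sum_iq_i=1,\\
\frac1{x_1}\sum_ip_i\tau_i^2+\frac1{x_2}\sum_i\frac{w_i}{b_ic_i}=1,\qquad\frac1{y_1}\sum_i\frac{q_i}{\tau_i^2}+\frac1{y_2}\sum_i\frac{w_i}{a_id_i}=1.
\end{gather*}
Choose $a_i,b_i$ so that $p=(5,6,1)$ and $q=(5,1,6)$, and let $x_1=y_1=12$. The first four equations hold. The first term in each of the last two equals $7/8$, so these determine $x_2,y_2>0$.

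At this solution the Jacobian with respect to $(a_1,x_1,b_1,y_1,x_2,y_2)$ is triangular with nonzero diagonal. By the Implicit Function Theorem, \eqref{E:pair} can be solved for all small $\epsilon>0$ with parameters converging to these positive values. Then $(X,Z)=(\Omega,\Od)$.
\end{proof}

For $h$ near $1$ we need an expansion of $G$ whose constants do not depend on the dimension. Put $x=X-I$ and $\cL(W)=XW+WX$ for bounded operators $W$. If $\|x\|\le1/2$, a Neumann series gives $\|\cL^{-1}\|\le1$. Writing $[\cdot,\cdot]$ for the commutator, we then have
\begin{equation}\label{E:L}
\begin{gathered}
2X\cL^{-1}(B)=B+\cL^{-1}([x,B]),\qquad2\cL^{-1}(B)X=B-\cL^{-1}([x,B]),\\
\cL^{-1}([x,B])=\tfrac12[x,B]-\tfrac14[x^2,B]+O(\|x\|^3\|B\|).
\end{gathered}
\end{equation}

\begin{lemma}\label{L:expansion}
There is an absolute constant $\rho>0$ with the following property. Let $(X,Z)$ be a mean pair of $(\omega;\bA)$, where $\|A_i-I\|\le\rho$ for all $i$. Put
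\[
t_i=T_i-I,\qquad\delta=\max_i\|t_i\|,\qquad V=\sum_iw_it_i^2.
\]
Then there are operators $M_i=\cL^{-1}([t_i,V])X+O(\delta^4)$ such that, with $N=\sum_iw_it_iM_i$,
\begin{equation}\label{E:expansion}
G=I+\sum_iw_it_iT_i^{-1}t_i+X\cL^{-1}(N)+\cL^{-1}(N^*)X+O(\delta^6).
\end{equation}
The error terms are in operator norm, with absolute constants.
\end{lemma}

\begin{proof}
By \eqref{E:interval} and monotonicity, $X,Z,T_i,S_i$ and $G$ are all $I+O(\rho)$. Put
\[
K_i=T_iS_iG-I,\qquad\nu=\max_i\|K_i\|,\qquad g=\|G-I\|.
\]
Then $\delta,\nu,g=O(\rho)$. By \eqref{E:Riccati},
\[
(I+K_i)X^{-1}(I+K_i)^*=T_iS_iZ^{-1}S_iT_i=T_iA_i^{-1}T_i=X^{-1}.
\]
So the self-adjoint part of $K_iX^{-1}$ is $O(\nu^2)$. If $W_i$ is its skew-adjoint part, then
\[
K_i=W_iX+O(\nu^2),\qquad K_i-K_i^*=\cL(W_i)+O(\nu^2).
\]
The operator $GT_i^{-1}(I+K_i)=GS_iG$ is self-adjoint. Subtracting its adjoint yields
\begin{equation}\label{E:W}
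\cL(W_i)=[T_i^{-1}-I,\,G-I]+O\big((g+\delta+\nu)\nu\big).
\end{equation}
Hence $\nu\le O(\delta g)+O(\rho)\nu$, and so $\nu=O(\delta g)$ if $\rho$ is small.

Next put $M_i=-T_i^{-1}W_iX$, $N=\sum_iw_it_iM_i$ and $W=\sum_iw_iW_i$. We have $T_i^{-1}=I-t_iT_i^{-1}=I-t_i+t_iT_i^{-1}t_i$ and $\sum_iw_it_i=0$. Therefore \eqref{E:pair} gives
\[
G=\sum_iw_iT_i^{-1}(I+K_i)=I+\sum_iw_it_iT_i^{-1}t_i+WX+N+O(\nu^2).
\]
Since $G$ is self-adjoint, $\cL(W)=N^*-N+O(\nu^2)$. Substituting for $W$ and using $N=X\cL^{-1}(N)+\cL^{-1}(N)X$, we obtain \eqref{E:expansion} with error $O(\nu^2)$.

Now $N=O(\delta\nu)$ and $\nu=O(\delta)$, so $g=O(\delta^2)$. It follows that $\nu=O(\delta^3)$, which proves \eqref{E:expansion}, and that $G-I=V+O(\delta^3)$. Then \eqref{E:W} gives $\cL(W_i)=-[t_i,V]+O(\delta^4)$, and the formula for $M_i$ follows.
\end{proof}

The sum in \eqref{E:expansion} is positive semi-definite and $O(\delta^2)$, while $N=O(\delta^4)$. To let $N$ decide the sign, we use a vector that is annihilated by every $t_i$ but is not an eigenvector of $X$.

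\begin{proposition}\label{P:small}
Let $\omega\in\Delta_3$. There is $c'>0$ such that, for all small $s>0$, there are real matrices $A_i=I+O(s)$ in $\PP_3$ for which $\lambda_3(G)\le1-c's^6$. The constants depend only on $\omega$.
\end{proposition}

\begin{proof}
Write $\mathbb C^3=\mathbb C^2\oplus\mathbb C\xi$, where $\xi$ is the last coordinate vector. Define $b_i$ to be zero on $\xi$ and, on $\mathbb C^2$,
\[
b_1=\frac1{w_1}\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad b_2=\frac1{w_2}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad b_3=-\frac1{w_3}\begin{pmatrix}1&1\\1&0\end{pmatrix}.
\]
Then $\sum_iw_ib_i=0$. The matrix $V_0=\sum_iw_ib_i^2$ has $(1,2)$ entry $1/w_3$, so it does not commute with $b_1$. The real symmetric matrix
\[
Q=\sum_iw_ib_i[b_i,V_0]=V_0^2-\sum_iw_ib_iV_0b_i
\]
has trace zero. It is nonzero, since $\tr(V_0Q)=\frac12\sum_iw_i\|[b_i,V_0]\|_2^2>0$. So there is a real unit vector $\eta\perp\xi$ with $\langle Q\eta,\eta\rangle<0$.

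For small real $s,\gamma$ put
\[
X=I+\gamma(\xi\eta^*+\eta\xi^*),\qquad A_i=(I+sb_i)X(I+sb_i).
\]
Then $X^{-1}\#A_i=I+sb_i$, so $\Omega=X$ and $t_i=sb_i$. Consider
\[
f(s,\gamma)=\langle G\xi,\xi\rangle-1.
\]
The derivative in $X$ of the left-hand side of \eqref{E:Wass}, with all variables equal to $I$, is $-\frac12$ times the identity. Hence $\Od$ and $f$ are real analytic near $(0,0)$. Conjugation by $I-2\xi\xi^*$ shows that $f$ is even in $\gamma$. When $\gamma=0$ every $A_i$ fixes $\xi$, and so do both means. Thus $f(s,0)=0$.

Since $t_i\xi=0$, Lemma \ref{L:expansion} gives
\[
f(s,\gamma)=s^4\re\langle2X\cL^{-1}(N_0)\xi,\xi\rangle+O(|s|^5),
\]
where $N_0=\sum_iw_ib_i\cL^{-1}([b_i,V_0])X$. Clearly $N_0^*\xi=0$. From \eqref{E:L}, $[b_i,V_0]\xi=0$ and $x\xi=\gamma\eta$, we get $N_0\xi=\frac\gamma4Q\eta+O(\gamma^2)$. Using \eqref{E:L} again,
\begin{align*}
\langle2X\cL^{-1}(N_0)\xi,\xi\rangle&=\tfrac12\langle N_0\xi,x\xi\rangle-\tfrac14\langle N_0\xi,x^2\xi\rangle+O(|\gamma|^3)\\
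&=\tfrac18\gamma^2\langle Q\eta,\eta\rangle+O(|\gamma|^3).
\end{align*}
So the power series of $f$ is divisible by both $s^4$ and $\gamma^2$, and
\[
f(s,\gamma)=s^4\gamma^2\Big(\tfrac18\langle Q\eta,\eta\rangle+O(|s|+|\gamma|)\Big).
\]
Taking $\gamma=s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:near}]
For the upper bound take $\alpha=1$, and suppose first that $\epsilon=h-1\le\rho$. Then $\delta=O(\epsilon)$ and $\|x\|=O(\epsilon)$. So $M_i=\frac12[t_i,V]+O(\epsilon^4)$ and $N=O(\epsilon^4)$.

Let $\xi$ be a unit vector and $\sigma^2=\sum_iw_i\|t_i\xi\|^2$. We have $\sum_iw_i\|t_i\xi\|\le\sigma$ and $\|V\xi\|\le\delta\sigma$. Hence
\begin{align*}
N^*\xi&=\sum_iw_iM_i^*t_i\xi=O(\epsilon^3\sigma),\\
N\xi&=\frac12\sum_iw_i\big(t_i^2V\xi-t_iVt_i\xi\big)+O(\epsilon^5)=O(\epsilon^3\sigma+\epsilon^5).
\end{align*}
By \eqref{E:L},
\[
\langle2X\cL^{-1}(N)\xi,\xi\rangle=\langle\xi,N^*\xi\rangle+\tfrac12\langle N\xi,x\xi\rangle-\tfrac12\langle x\xi,N^*\xi\rangle+O(\epsilon^6),
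\]
which is $O(\epsilon^3\sigma+\epsilon^6)$. For small $\epsilon$ we have $T_i^{-1}\ge\frac12I$, so \eqref{E:expansion} gives
\[
\langle G\xi,\xi\rangle\ge1+\tfrac12\sigma^2-O(\epsilon^3\sigma)-O(\epsilon^6)\ge1-O(\epsilon^6).
\]
By \eqref{E:criterion}, $C_\omega(h)\le1+O((h-1)^6)$ when $h-1$ is below an absolute constant $\rho'>0$. For $h-1\ge\rho'$, \eqref{E:interval} gives $G\ge h^{-1/2}I$, and therefore
\[
C_\omega(h)-1\le h-1\le(1+1/\rho')^5\,\frac{(h-1)^6}{h^5}.
\]

For the lower bound we may assume $m=3$, by taking $A_3=\dots=A_m$. Examples pass to larger spaces by adding a direct summand $\alpha I$. In Proposition \ref{P:large} the condition number and $\|G^{-1}\|^2$ are both of order $\epsilon^{-2}$. This gives the lower bound for all large $h$ when $\dim\cH\ge2$. Proposition \ref{P:small} gives it for $h$ near $1$ when $\dim\cH\ge3$. The remaining $h$ lie in a compact subinterval of $(1,\infty)$, where the bound follows from the monotonicity of $C_\omega$.
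\end{proof}

\begin{remark}
The other half of \eqref{E:KMP} is settled, up to constants, by known inequalities. We have $X\le\sum_iw_iA_i$ by \cite[Theorem 6.2]{KMP}, whose proof uses only \eqref{E:Wass}, and dually $Z\ge(\sum_iw_iA_i^{-1})^{-1}$. The Kantorovich inequality $\sum_iw_iA_i\le\kappa^2(\sum_iw_iA_i^{-1})^{-1}$, see \cite{Bh}, then gives $\kappa^{-2}X\le Z$ even in the Loewner order. The scalars $1$ and $h$ with equal weights have $X/Z=(\sqrt h+1)^4/(16h)$. Both this number and $\kappa^2$ exceed $1$ by a quantity of order $(h-1)^2/h$.
\end{remark}

\section{Eigenvalues of the Wasserstein mean and its dual}

In this section $\cH=\mathbb C^n$, and the condition number is unrestricted.

\begin{theorem}\label{T:eigen}
Let $1\le k\le n$ and $l=n+1-k$. Then
\[
\sup\frac{\lambda_k(\Od(\omega;\bA))}{\lambda_k(\Omega(\omega;\bA))}=kl\min\{k,l\}^2,
\]
where the supremum is over all $m$, all $\omega\in\Delta_m$ and all $\bA\in\PP_n^m$.
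\end{theorem}

To construct examples we may replace the equations \eqref{E:pair} by inequalities. The reason is that a very large matrix with a very small weight moves the mean but hardly affects its dual.

\begin{lemma}\label{L:realize}
Let $X,Z\in\PP_n$, $\omega\in\Delta_m$ and $\bA\in\PP_n^m$ satisfy
\[
P_0:=I-\sum_iw_i(X^{-1}\#A_i)>0,\qquad Q_0:=I-\sum_iw_i(Z\#A_i^{-1})>0.
\]
Then for small $\theta>0$ there are $B,C\in\PP_n$ such that $(X,Z)$ is the mean pair of $(\bA,B,C)$ with weights $((1-2\theta)\omega,\theta,\theta)$.
\end{lemma}

\begin{proof}
Take $B=\theta^{-2}PXP$ and $C=\theta^2Q^{-1}ZQ^{-1}$ with $P,Q\in\PP_n$. Then \eqref{E:pair} becomes
\begin{align*}
(1-2\theta)(I-P_0)+P+\theta^2\big(X^{-1}\#(Q^{-1}ZQ^{-1})\big)&=I,\\
(1-2\theta)(I-Q_0)+Q+\theta^2\big(Z\#(PXP)^{-1}\big)&=I.
\end{align*}
At $\theta=0$ this system has the solution $(P_0,Q_0)$, and its derivative in $(P,Q)$ is the identity. So the Implicit Function Theorem applies.
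\end{proof}

\begin{proof}[Proof of Theorem \ref{T:eigen}]
Replacing $\bA$ by $\bA^{-1}$ replaces $(X,Z)$ by $(Z^{-1},X^{-1})$ and interchanges the ratios for $k$ and $l$. So we may assume $k\le l$, and we must show that the supremum is $k^3l$.

For the upper bound let $x=\lambda_k(X)$ and $z=\lambda_k(Z)$. There are subspaces $\cV$ and $\cU$, of dimensions $l$ and $k$, such that $X^{-1}\ge x^{-1}P_\cV$ and $Z\ge zP_\cU$. Let $D_i=((A_i^{-1})_\cV)^{-1}\oplus0$. By \eqref{E:short} and monotonicity,
\[
T_i':=x^{-1/2}D_i^{1/2}\le T_i,\qquad S_i':=z^{1/2}\big((A_i)_\cU\big)^{-1/2}\oplus0\le S_i.
\]
Since $T_i'$ is supported on $\cV$ and $S_i'$ on $\cU$, \eqref{E:pair} gives
\begin{equation}\label{E:traces}
\sum_iw_i\tr T_i'\le l,\qquad\sum_iw_i\tr(P_\cU T_i')\le k,\qquad\sum_iw_i\tr S_i'\le k.
\end{equation}
The matrix $D_i$ is the Schur complement of the $\cV^\perp$ block of $A_i$, so $A_i-D_i$ has rank $n-l=k-1$. Hence there is a unit vector $u\in\cU$ with $A_iu=D_iu$. For this vector,
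\[
\frac z{(\tr S_i')^2}\le\langle A_iu,u\rangle=x\|T_i'u\|^2\le x\|T_i'\|\langle T_i'u,u\rangle\le x\,\tr T_i'\,\tr(P_\cU T_i').
\]
Taking fourth roots, averaging, and applying H\"older's inequality with \eqref{E:traces}, we obtain
\[
(z/x)^{1/4}\le\sum_iw_i(\tr T_i')^{1/4}\big(\tr(P_\cU T_i')\big)^{1/4}(\tr S_i')^{1/2}\le(k^3l)^{1/4}.
\]

For the lower bound choose coordinate subspaces $\cU\subseteq\cV$ of dimensions $k$ and $l$. Let $v$ range, with equal weights, over the $2^l$ vectors in $\cV$ with coordinates $\pm l^{-1/2}$. Put $u=(l/k)^{1/2}P_\cU v$, which is a unit vector. Since $\dim\cV^\perp=k-1$, there is an isometry $J_v:\cV^\perp\to\cV$ with range $\cU\ominus\mathbb Cu$. On $\cV\oplus\cV^\perp$ define
\[
A_v=\begin{pmatrix}vv^*+\epsilon I+\epsilon^{-2}J_vJ_v^*&\epsilon^{-1}J_v\\ \epsilon^{-1}J_v^*&I\end{pmatrix},\qquad\epsilon>0.
\]
The Schur complement of the lower block is $vv^*+\epsilon I$, so $A_v\in\PP_n$. Moreover,
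\[
(A_v)_\cU=\frac kl\,uu^*+\epsilon I+\epsilon^{-2}(I-uu^*).
\]
By \eqref{E:short}, as $\epsilon\to0$,
\[
P_\cV\#A_v\to vv^*,\qquad P_\cU\#A_v^{-1}\to(l/k)^{1/2}uu^*.
\]
The averages of these limits over $v$ are $l^{-1}P_\cV$ and $l^{1/2}k^{-3/2}P_\cU$.

Fix any $x>l^{-2}$ and $0<z<k^3/l$. Choosing first $\epsilon$ and then $r>0$ small enough, we see that
\[
X=xP_\cV+r^{-1}P_{\cV^\perp},\qquad Z=zP_\cU+rP_{\cU^\perp}
\]
satisfy the hypotheses of Lemma \ref{L:realize}, with $\lambda_k(X)=x$ and $\lambda_k(Z)=z$. So $(X,Z)$ is a mean pair, and $z/x$ can be arbitrarily close to $k^3l$.
\end{proof}

For $n\ge2$, then, each eigenvalue comparison implied by \eqref{E:question} fails. The next result shows that these failures must compensate one another. Let $e_k(A)=\tr(\wedge^kA)$ be the $k$-th elementary symmetric function of the eigenvalues of $A$. The case $k=n$ below is the known determinant inequality.

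\begin{theorem}\label{T:symmetric}
Let $\omega\in\Delta_m$ and $\bA\in\PP_n^m$. Then $e_k(\Od)\le e_k(\Omega)$ for $1\le k\le n$.
\end{theorem}

\begin{proof}
Suppose that positive definite matrices satisfy $TXT=S^{-1}ZS^{-1}$. Then
\[
\tr(XT)=\|T^{-1/2}S^{-1}Z^{1/2}\|_2^2,\qquad\tr(ZT)=\|T^{1/2}Z^{1/2}\|_2^2.
\]
The Cauchy-Schwarz inequality gives $\tr(XT)\tr(ZT)\ge(\tr(ZS^{-1}))^2$, and also $\tr(ZS^{-1})\tr(ZS)\ge(\tr Z)^2$. Therefore
\[
(\tr Z)^4\le\tr(XT)\,\tr(ZT)\,(\tr(ZS))^2.
\]
As in the standard method of Ando and Hiai \cite{AH}, we apply this to the $k$-th antisymmetric tensor powers in \eqref{E:Riccati}. With $\psi=e_k^{1/k}$ we get, for each $i$,
\[
\psi(Z)\le\psi(X^{1/2}T_iX^{1/2})^{1/4}\,\psi(Z^{1/2}T_iZ^{1/2})^{1/4}\,\psi(Z^{1/2}S_iZ^{1/2})^{1/2}.
\]
By the theorem of Marcus and Lopes \cite{ML}, $\psi$ is concave on $\PP_n$. Averaging over $i$ and using H\"older's inequality, concavity and \eqref{E:pair}, we obtain $\psi(Z)\le\psi(X)^{1/4}\psi(Z)^{3/4}$.
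\end{proof}

\begin{corollary}
Let $\omega\in\Delta_m$, $\bA\in\PP_n^m$ and $p>0$. Then
\[
\tr\big((\Od)^p\big)\le n^{\max\{p-1,0\}}\tr(\Omega^p).
\]
The constant is best possible when $m$ and $\omega$ are unrestricted.
\end{corollary}

\begin{proof}
Theorem \ref{T:symmetric} gives $\det(I+sZ)\le\det(I+sX)$ for $s>0$. For $0<p<1$ the function $t^p$ is a positive multiple of $\int_0^\infty\log(1+st)s^{-p-1}ds$, and the inequality follows. For $p\ge1$,
\[
\tr Z^p\le(\tr Z)^p\le(\tr X)^p\le n^{p-1}\tr X^p.
\]
Constant tuples give equality for $p\le1$. For $p>1$ use the example with $k=1$ in Theorem \ref{T:eigen}, where $X=xI$ and $\|Z\|/x$ approaches $n$.
\end{proof}

\section{Dimension-free bounds for the operator norm}

Theorem \ref{T:eigen} shows that $\|\Od\|/\|\Omega\|$ has no bound independent of the dimension. We now determine its growth in terms of the condition number. Let $R(h)$ be the supremum of $\|Z\|/\|X\|$ over all Hilbert spaces, all $m$ and $\omega\in\Delta_m$, and all mean pairs of tuples in $[\alpha I,h\alpha I]^m$.

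\begin{theorem}\label{T:norm}
There are absolute constants $c_1,c_2>0$ such that, for all $h\ge2$,
\[
c_1\frac{\sqrt h}{(\log h)^2}\le R(h)\le c_2\frac{\sqrt h}{(\log h)^2}.
\]
The lower bound already holds for matrices.
\end{theorem}

Both bounds come from one scalar integral. For a compactly supported probability measure $\mu$ on $(0,\infty)$ and $a,z>0$, define
\begin{gather*}
g_\mu(v)=\int\frac{d\mu(t)}{t^2+v^2},\qquad\varphi_\mu(v)=\frac1{g_\mu(v)}-v^2,\\
F(\mu;a,z)=\frac{2\sqrt a}\pi\int_0^\infty\frac{dv}{\varphi_\mu(v)+av^2/z}.
\end{gather*}
Note that, for $v>0$,
\begin{equation}\label{E:phi}
\varphi_\mu(v)=\frac{v^2q(v)}{1-q(v)},\qquad\text{where }q(v)=\int\frac{t^2}{t^2+v^2}\,d\mu(t).
\end{equation}

\begin{lemma}\label{L:integral}
Let $A\in\PP$, and let $\mu$ be the spectral measure of $A^{1/2}$ at a unit vector $\xi$. For $D=z\xi\xi^*+a(I-\xi\xi^*)$ we have
\[
\langle(D\#A^{-1})\xi,\xi\rangle=F(\mu;a,z).
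\]
If $z\ge a$, then $F$ is convex in $\mu$.
\end{lemma}

\begin{proof}
By congruence and the functional calculus,
\[
D\#A^{-1}=\frac2\pi\int_0^\infty(A+u^2D^{-1})^{-1}du.
\]
With $u=\sqrt a\,v$ we have $A+u^2D^{-1}=A+v^2I-c\,\xi\xi^*$, where $c=v^2(1-a/z)$. The rank-one inversion formula gives
\[
\langle(A+u^2D^{-1})^{-1}\xi,\xi\rangle=\frac{g_\mu(v)}{1-c\,g_\mu(v)}=\frac1{\varphi_\mu(v)+av^2/z}.
\]
This proves the identity. For $c\ge0$ the function $g/(1-cg)$ is convex on $\{cg<1\}$, and $g_\mu(v)$ is linear in $\mu$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{T:norm}]
Normalize so that $\|X\|=1$, and put $\beta=h\alpha$. Then $\alpha\le1$. As in \cite{BJL2}, $X^{-1}\ge I$ and \eqref{E:pair} imply $\sum_iw_iA_i^{1/2}\le I$.

Put $z=\|Z\|/4$ and $a=\alpha/2$. We may assume $z>h^{1/4}$, since otherwise the bound is clear. Choose a unit vector $\xi$ with $\langle Z^{-1}\xi,\xi\rangle\le2/\|Z\|$. Then $Z\ge2z\,\xi\xi^*$ by the Cauchy-Schwarz inequality, and $Z\ge2aI$ by \eqref{E:interval}. Averaging these gives $Z\ge D$, with $D$ as in Lemma \ref{L:integral}.

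Let $\mu_i$ be the spectral measure of $A_i^{1/2}$ at $\xi$, and let $\mu=\sum_iw_i\mu_i$. Then $\mu$ is supported in $(0,\sqrt\beta\,]$, $\int t\,d\mu\le1$, and
\begin{equation}\label{E:F}
F(\mu;a,z)\le\sum_iw_iF(\mu_i;a,z)\le\sum_iw_i\langle S_i\xi,\xi\rangle=1.
\end{equation}
We use \eqref{E:F} twice. First, Jensen's inequality gives $\varphi_\mu\le\int t^2d\mu\le\sqrt\beta$. So $F(\mu;a,z)\ge(z/\sqrt\beta)^{1/2}$, and hence $z\le\sqrt\beta$.

Second, for $v\ge1$ we have $q(v)\le\int\frac t{2v}\,d\mu\le\frac12$, so $\varphi_\mu(v)\le2v^2q(v)$ by \eqref{E:phi}. Since $\int_0^\infty q\,dv=\frac\pi2\int t\,d\mu\le\frac\pi2$, it follows that
\[
\int_1^{z/a}\frac{\varphi_\mu(v)+av^2/z}{v^2}\,dv\le\pi+1.
\]
By the Cauchy-Schwarz inequality and \eqref{E:F},
\[
(\log z)^2\le\Big(\int_1^{z/a}\frac{dv}v\Big)^2\le(\pi+1)\frac\pi{2\sqrt a}F(\mu;a,z)\le\frac7{\sqrt a}.
\]
Multiplying the two estimates gives $z(\log z)^2\le10\sqrt h$. Since $\log z>\frac14\log h$, the upper bound follows.
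\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{T:norm}]
Let $L\ge2$ be an integer, $N=2^L$ and $\sqrt\alpha=1/(64L^2)$. Define
\[
\mu=p\,\delta_{1/(2p)}+\frac1{4L}\sum_{j=1}^L2^{-j}\delta_{2^j}+\frac1{4N}\,\delta_N,
\]
where $p\in[\frac12,1]$ makes the total mass one. Then $\mu$ has mean $1$ and is supported in $[\frac12,N]$, so $\varphi_\mu\ge\frac14$. By \eqref{E:phi}, $\varphi_\mu(v)\ge\frac12\int\min\{t,v\}^2d\mu(t)$. Therefore
\[
\varphi_\mu(v)\ge\frac v{16L}\quad(2\le v\le N),\qquad\varphi_\mu(v)\ge\frac N8\quad(v\ge N).
\]
Splitting the integral at $2$ and $N$, we obtain
\[
F(\mu;a,z)\le\frac{2\sqrt a}\pi\Big(8+16L\log\frac N2\Big)+\sqrt{\frac{8z}N}<8\sqrt a\,L^2+\sqrt{\frac{8z}N}.
\]
In particular,
\begin{equation}\label{E:less}
F(\mu;16\alpha,N/32)<1.
\end{equation}

Let $B$ be multiplication by $t$ on the finite-dimensional space $L^2(\mu)$. Let $\xi$ be the constant function $1$ and $\cK=\xi^\perp$. Put $J=2N$ and
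\[
E=\frac2{J-1}(JI-B_\cK)-\sqrt\alpha\,I\quad\text{on }\cK,
\]
so that $\frac12I\le E\le3I$. Let $\cH=\mathbb C\xi\oplus\cK_1\oplus\dots\oplus\cK_J$, where each $\cK_j$ is a copy of $\cK$. For $1\le j\le J$, $s=\pm1$ and $C\in\{\sqrt\alpha\,I,E\}$, let $B_{j,s,C}$ act as $(1\oplus sI)B(1\oplus sI)$ on $\mathbb C\xi\oplus\cK_j$ and as $C$ on each of the other copies of $\cK$.

The average of these $4J$ matrices is $I$. Indeed, the off-diagonal blocks cancel, the entry at $\xi$ is $\int t\,d\mu=1$, and the block at $\cK_j$ is
\[
\frac1JB_\cK+\frac{J-1}{2J}(\sqrt\alpha\,I+E)=I.
\]
So the matrices $B_{j,s,C}^2\in[\alpha I,N^2I]$, with equal weights, have Wasserstein mean $I$.

Let $Z$ be their dual mean. Changing the sign on any one $\cK_j$ permutes the family, so by uniqueness $Z=z_0\oplus Z_1\oplus\dots\oplus Z_J$. A fraction $\frac{J-1}{2J}\ge\frac14$ of the matrices have $\alpha I$ as a direct summand on $\cK_j$. For these the block of $S_i$ at $\cK_j$ is $(Z_j/\alpha)^{1/2}$. Thus \eqref{E:pair} gives $Z_j\le16\alpha I$.

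Every $B_{j,s,C}$ has spectral measure $\mu$ at $\xi$. If $z_0\le N/32$, then monotonicity and Lemma \ref{L:integral} would give
\[
1=\sum_iw_i\langle S_i\xi,\xi\rangle\le F(\mu;16\alpha,N/32),
\]
contrary to \eqref{E:less}. Hence $\|Z\|>N/32$. The condition number is $h_L=N^2/\alpha=2^{12}L^44^L$, and $L\le\log h_L$. So
\[
R(h_L)>\frac N{32}=\frac{\sqrt{h_L}}{2^{11}L^2}\ge\frac{\sqrt{h_L}}{2^{11}(\log h_L)^2}.
\]
Since $h_{L+1}\le21h_L$, and $R$ is nondecreasing and at least $1$, the lower bound follows for all $h\ge2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} M. Agueh and G. Carlier, Barycenters in the Wasserstein space, SIAM J. Math. Anal. \textbf{43} (2011), 904--924.

\bibitem{AH} T. Ando and F. Hiai, Log majorization and complementary Golden-Thompson type inequalities, Linear Algebra Appl. \textbf{197/198} (1994), 113--131.

\bibitem{Bh} R. Bhatia, \emph{Positive Definite Matrices}, Princeton University Press, 2007.

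\bibitem{BJL} R. Bhatia, T. Jain and Y. Lim, On the Bures-Wasserstein distance between positive definite matrices, Expo. Math. \textbf{37} (2019), 165--191.

\bibitem{BJL2} R. Bhatia, T. Jain and Y. Lim, Inequalities for the Wasserstein mean of positive definite matrices, Linear Algebra Appl. \textbf{576} (2019), 108--123.

\bibitem{DF} R. Dumitru and J. A. Franco, Near order and metric-like functions on the cone of positive definite matrices, Positivity \textbf{28} (2024).

\bibitem{GH} L. Gan and H. Huang, Order relations of the Wasserstein mean and the spectral geometric mean, Electron. J. Linear Algebra \textbf{40} (2024).

\bibitem{HK19} J. Hwang and S. Kim, Bounds for the Wasserstein mean with applications to the Lie-Trotter mean, J. Math. Anal. Appl. \textbf{475} (2019); arXiv:1804.04323.

\bibitem{HK24} J. Hwang and S. Kim, Near-order relation of power means, arXiv:2407.07438.

\bibitem{KM} S. Kim and V. N. Mer, A multivariable mean equation arising from the spectral geometric mean, arXiv:2605.16876.

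\bibitem{KMP} S. Kim, V. N. Mer and M. P\'alfia, On the Wasserstein barycenter of positive definite operators, arXiv:2607.29142.

\bibitem{KA} F. Kubo and T. Ando, Means of positive linear operators, Math. Ann. \textbf{246} (1980), 205--224.

\bibitem{LL} J. Lawson and Y. Lim, Karcher means and Karcher equations of positive definite operators, Trans. Amer. Math. Soc. Ser. B \textbf{1} (2014), 1--22.

\bibitem{ML} M. Marcus and L. Lopes, Inequalities for symmetric functions and Hermitian matrices, Canad. J. Math. \textbf{9} (1957), 305--312.

\end{thebibliography}

\end{document}
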